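# The Optimal Latent Dimension of Data-Independent Generative Priors for Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit generative prior produces the $D$ weights of a Bayesian neural network from $r\ll D$ Gaussian latent variables. We determine how large $r$ must be for a random generator, drawn independently of the data, to reproduce the posterior probability of each event under a full Gaussian prior. The requirement is uniform over all likelihoods for which the posterior is at most $e^K$ times the prior.

A random quadratic generator has error $O(\sqrt{(K+1)/r})$, whatever the architecture and the value of $D$. We then find the optimal $r$ as $K\to\infty$ when the mean squared Frobenius norm of the generator's Jacobian is at most $(\kappa+o(1))D$. For $\kappa\ge3$ and $D\gg K$, there is a sharp threshold at $r=c_\kappa K$. The constant is given by the critical temperature of a spherical spin glass, with $c_3\approx1.374$ and $c_4\approx1.012$. For $D\gg K^2$, the task is impossible if $\kappa<1$, needs exactly $r\gg K^2$ if $1\le\kappa<2$, and needs exactly $r\gg K$ if $2\le\kappa<3$. The lower bounds apply to all data-independent generators. All results concern the exact latent posterior.

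*Key words*: Deep neural networks; dimension reduction; latent variable model; spin glass; uncertainty quantification

## 1 Introduction

The main attraction of a Bayesian neural network is that it attaches posterior probabilities to statements about its predictions. These probabilities are integrals over millions of weights. It is natural to ask whether far fewer random variables could deliver the same inference.

Liu and Wang (2024) pursue this idea with the *implicit generative prior*. The weights are written as $w=G(z)$, where $z$ is a low-dimensional Gaussian vector and $G$ is a neural network. They prove posterior consistency under a bound on $\|\partial G/\partial z\|_F^2$. Their analysis takes the number of weights to be smaller than the sample size, and supposes that the range of $G$ contains a good network.

This leaves open whether a low-dimensional prior preserves uncertainty, how many latent variables are needed, and what nonlinearity contributes. Fitting $G$ by marginal likelihood does not settle these questions. If constant generators are allowed and a maximum likelihood estimate exists, the point mass at that estimate is already a maximizer.

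In this article the generator is drawn at random and then frozen. As in the Johnson–Lindenstrauss lemma, one distribution over generators must serve every problem, each with high probability. The relevant size of a problem is its *information gain* $K$, the logarithm of the largest ratio of posterior to prior density.

Several lines of work are related. Linear reductions of Bayesian models usually adapt a subspace to the likelihood (Izmailov et al., 2019; Zahm et al., 2022). Random subspaces have been studied for optimization (Li et al., 2018; Larsen et al., 2022), and Thrash et al. (2025) found empirically that frozen nonlinear generators can outperform them. Klartag and Regev (2011) used hypercontractivity to show that random subspaces sample small subsets of the sphere accurately. Importance sampling needs a number of prior draws exponential in the information gain (Chatterjee and Diaconis, 2018), but imposes no smooth structure on them. Salmona et al. (2022) and Tam et al. (2026) bound from below the gradient needed to generate a given target. To our knowledge, the latent dimension that a nonlinear prior needs in order to preserve posteriors has not been determined before.

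The paper makes three contributions.

- We show that a frozen quadratic generator preserves posterior probabilities once $r\gg K$, for any architecture and any number of weights. A sufficiently wide one-hidden-layer ReLU generator does the same.
- We find the optimal latent dimension for every Jacobian budget $\kappa$, as in the table below. Sufficiency holds for all $D$. Necessity assumes $D\gg K^2$ in the first three rows and $D\gg K$ in the last.
- In binary classification, under a standard prior mass condition, we show that a contraction rate $\epsilon_n$ and the calibration of credible intervals carry over to the generative prior when $r\gg n\epsilon_n^2$.

| Jacobian budget | Latent dimension |
|---|---|
| $\kappa<1$ | no $r$ suffices |
| $1\le\kappa<2$ | $r/K^2\to\infty$ |
| $2\le\kappa<3$ | $r/K\to\infty$ |
| $\kappa\ge3$ | sharp threshold at $r=c_\kappa K$ |

The main technical step is a comparison inequality. It shows that no likelihood, however irregular, is asymptotically harder for our generator than an exponential tilt of a single weight carrying the same information.

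Section 2 formulates the problem, Section 3 constructs the generators, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Implicit Generative Prior

Let $\gamma=N(0,I_D)$ be the reference prior. For a fixed data set, let $L\ge0$ be a Borel likelihood with $0<\int L\,d\gamma<\infty$. The reference posterior is
$$\Pi(dw)=h(w)\gamma(dw),\qquad h=L\Big/\int L\,d\gamma .$$
The architecture enters only through $L$. Any other prior on the weights is the image of $\gamma$ under a measurable map, which can be absorbed into $L$. The upper bounds therefore cover all priors, with the Jacobian measured before that map is applied.

Let $\pi_0=N(0,I_r)$. A *generator* is a random element $G$ of the Sobolev space $W^{1,2}(\pi_0;\mathbb R^D)$ whose law does not depend on $L$. Its *Jacobian cost* is
$$J(G)=\frac1D\,\mathbb E\int\|\partial G/\partial z\|_F^2\,d\pi_0 ,$$
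where $\mathbb E$ averages over $G$. The identity map has cost one.

Write $Z_f=\int f(G(z))\,d\pi_0$. The posterior under the generative prior $G\#\pi_0$ is
$$\Pi_G(B)=Z_{h1_B}/Z_h ,$$
defined arbitrarily if $Z_h\in\{0,\infty\}$. Here $Z_h$ is the ratio of the marginal likelihoods under the two priors.

Let $\mathcal H_K=\{h:0\le h\le e^K,\ \int h\,d\gamma=1\}$. In classification $L\le1$, so one may take $K$ to be the negative log marginal likelihood. Define the posterior and evidence errors
$$\mathrm{Err}_K(G)=\sup_{h\in\mathcal H_K}\sup_{B}\ \mathbb E|\Pi_G(B)-\Pi(B)|,\qquad \mathrm{Ev}_K(G)=\sup_{h\in\mathcal H_K}\mathbb E|Z_h-1| .$$
The supremum over Borel sets $B$ stays outside the expectation because the range of a smooth low-dimensional generator has $\gamma$-measure zero. By integrating over level sets, $\mathrm{Err}_K$ also bounds the error in the posterior mean of any $[0,1]$-valued function, such as a predictive probability.

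In asymptotic statements $r,K,D$ vary along a sequence with $K\to\infty$. The sequence is *$\kappa$-feasible* if there are generators with $\limsup J(G)\le\kappa$ and $\mathrm{Err}_K(G)\to0$.

## 3 The Generators

Let $r\ge3$ and $\theta=z/|z|$. Then $\theta$ has the uniform distribution $\sigma$ on the unit sphere. We write $R=\theta\cdot\theta'$ for the overlap of two latent directions.

**Polynomial generators.** For a polynomial $\xi(q)=\sum_{p\ge1}a_pq^p$ with $a_p\ge0$ and $\xi(1)=1$, define $G_\xi$ by
$$(G_\xi(z))_i=\sum_p\sqrt{a_p}\ A_i^{(p)}\cdot\theta^{\otimes p},\qquad i=1,\dots,D,$$
where all tensor entries are independent $N(0,1)$ variables. The coordinates of $G_\xi$ are independent Gaussian fields with covariance $\xi(R)$. Each has mean squared spherical gradient $(r-1)\xi'(1)$. Since $\mathbb E|z|^{-2}=1/(r-2)$,
$$J(G_\xi)=\xi'(1)\,\frac{r-1}{r-2}.\tag{1}$$

**The optimal generator.** For $\kappa\ge0$ and $p=\lfloor\kappa\rfloor$, put
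$$\xi_\kappa(q)=(p+1-\kappa)q^p+(\kappa-p)q^{p+1}.$$
For $\kappa\ge3$, let $\bar p$ be the smallest even integer with $\bar p\ge\kappa$, and let $\delta=r^{-1/16}$. We denote by $G^*_\kappa$ the polynomial generator with covariance $(1-\delta)\xi_\kappa(q)+\delta q^{\bar p}$. Its cost tends to $\kappa$.

**A ReLU generator.** For $H\ge r$, draw $b_1,\dots,b_H$ from $N(0,I_r)$ and a $D\times H$ standard Gaussian matrix $A$, all independently. Set
$$G_{\mathrm{ReLU}}(z)=A\phi/|\phi|,\qquad \phi_j=|b_j\cdot\theta|-\sqrt{2/\pi}.$$
Almost surely $\phi$ vanishes nowhere on the sphere. Since $|x|=x_++(-x)_+$, this is a network with one hidden ReLU layer and normalization.

All three constructions satisfy $G(z)\sim\gamma$ for every $z\ne0$. None has a fitted hyperparameter.

## 4 Theoretical Analysis

### 4.1 Accuracy of the generative posterior

**Theorem 4.1.** *Let $r\ge3$. The following hold for every $D$, likelihood, Borel set $B$ and $K\ge0$.*

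1. *For the quadratic generator $G=G_{q^2}$,*
$$\mathbb E|\Pi_G(B)-\Pi(B)|\le4\sqrt{\frac{K+1}{r}}+4\,\Pi(h>e^K).$$
*In particular, the left side is at most $10\,\{(\mathrm{KL}(\Pi\|\gamma)+1)/r\}^{1/3}$.*
2. *For $G=G_{\mathrm{ReLU}}$ and an absolute constant $C$,*
$$\mathbb E|\Pi_G(B)-\Pi(B)|\le C\left(\frac{K+1}{r}+\frac{K+1}{\sqrt H}\right)^{1/2}+4\,\Pi(h>e^K).$$

The bounds need no smoothness, identifiability or unimodality, and they do not involve $D$.

### 4.2 The optimal latent dimension

For $\kappa\ge3$, define
$$\psi(q)=-\log(1-q)-q,\qquad c_\kappa=\sup_{0<q<1}\frac{2\,\xi_\kappa(q)}{\psi(q)} .$$

**Theorem 4.2.** *Fix $\kappa\ge3$ and let $K\to\infty$.*

1. *If $\liminf r/K>c_\kappa$, then $\mathrm{Err}_K(G_\kappa^*)\to0$ and $\mathrm{Ev}_K(G_\kappa^*)\to0$ for arbitrary $D$. In particular, the sequence is $\kappa$-feasible.*
2. *If $\liminf r/K<c_\kappa$ and $D/K\to\infty$, then the sequence is not $\kappa$-feasible.*

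Numerically $c_3\approx1.374$ and $c_4\approx1.012$. Thus a generator with four times the cost of the identity needs about one latent variable per nat of information. Part 2 allows generators of any architecture and any distribution. For integer $\kappa=p$, we have $c_p=2/\beta_p^2$, where $\beta_p$ is the critical inverse temperature of the spherical $p$-spin model.

Smaller budgets change the order of the answer.

**Theorem 4.3.** *Let $K\to\infty$ and $D/K^2\to\infty$.*

1. *If $\kappa<1$, no sequence is $\kappa$-feasible.*
2. *If $1\le\kappa<2$, the sequence is $\kappa$-feasible if and only if $r/K^2\to\infty$.*
3. *If $2\le\kappa<3$, the sequence is $\kappa$-feasible if and only if $r/K\to\infty$.*
4. *If the range of $G$ lies in a random affine subspace of dimension $H$ and $\mathrm{Err}_K(G)\to0$, then $H/K^2\to\infty$, whatever the cost.*

By part 4, data-independent linear generators need $r\gg K^2$ in this regime. Nonlinearity therefore gives a quadratic saving in latent dimension. Part 4 also shows that the width requirement $H\gg K^2$ in Theorem 4.1 cannot be relaxed.

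### 4.3 Contraction and coverage in classification

Consider the binary model of Liu and Wang (2024). The $n$ observations are i.i.d. from $P_0$, the covariates are uniform on a cube, and the true log-odds function is bounded. Let $\ell_0$ and $\ell_w$ be the true and network densities of one observation. Write $d_{\mathrm H}$ for Hellinger distance and $d_{\mathrm{KL}}$ for Kullback–Leibler divergence. The architecture and $D$ may depend on $n$ arbitrarily.

**Corollary 4.1.** *Suppose that $n\epsilon_n^2\to\infty$ and, for a constant $M$,*
$$\gamma\{d_{\mathrm{KL}}(\ell_0,\ell_w)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2},\qquad \Pi\{d_{\mathrm H}(\ell_0,\ell_w)>M\epsilon_n\}\xrightarrow{P_0}0 .$$
*Let $G=G_{q^2}$ with $r/(n\epsilon_n^2)\to\infty$. Then $\Pi_G(B_n)-\Pi(B_n)\to0$ in probability for all measurable sets $B_n$ that may depend on the data but not on $G$.*

Taking $B_n$ to be the Hellinger ball shows that $\Pi_G$ contracts at rate $\epsilon_n$. For coverage, let $t_n(w)$ be a real functional with true value $t_n^0$, and take $B_n=\{t_n(w)\le t_n^0\}$. If $\Pi(B_n)$ is asymptotically uniform on $[0,1]$, so is $\Pi_G(B_n)$. Its equal-tailed credible intervals then have asymptotically nominal coverage.

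## 5 Conclusion

For data-independent generators of sufficiently many weights, the required latent dimension is determined by the information gain and the Jacobian budget. Random polynomials attain the optimum, and above budget three the optimum is known with its exact constant.

The results are statistical. We do not show that the latent posterior can be sampled efficiently or that a mean-field approximation to it is calibrated. The generators need no training, but they have many random coefficients. The lower bounds are worst case over likelihoods, so a generator tailored to a particular model may need fewer latent variables.

# Appendix

## A Overview of the Proof

For a positive random field $\Lambda$ on the sphere, put
$$Z=\int\Lambda\,d\sigma,\qquad \mathrm{Ent}(\Lambda)=\mathbb E[Z\log Z].$$
Let $\langle\cdot\rangle$ average over independent $\theta,\theta'$ drawn from $\Lambda\sigma/Z$, and write
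$$[\![f]\!]_\Lambda=\mathbb E\big[Z\langle f(\theta,\theta')\rangle\big].$$
All fields to which we apply this notation have $\mathbb EZ=1$. Hence $[\![\cdot]\!]$ is an expectation and $\mathrm{Ent}\ge0$. For fixed $r$ they also have all positive and negative moments bounded in $\theta$, which justifies the differentiations and uses of Fubini's theorem below.

For a bounded covariance kernel $k$, let
$$\Gamma[k](\theta)=\exp\{g(\theta)-k(\theta,\theta)/2\},$$
where $g$ is a freshly drawn centered Gaussian field with covariance $k$. We write $R_-=\max(-R,0)$.

The proof of Theorem 4.2 has three steps.

1. Proposition 1 compares the field $h(G(\theta))$ with a spin glass of variance slightly above $2K$.
2. When that spin glass is at high temperature, the overlap vanishes under $[\![\cdot]\!]$. Hypercontractivity controls small overlaps and gives $Z_h\to1$.
3. Conversely, an accurate generator simulates the output of a Gaussian channel (Proposition 2). Averaging its kernel over rotations produces a spin glass that must be at high temperature.

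## B Theoretical Properties of the Generative Posterior

### B.1 Proof of Theorem 4.1

*Part 1.* If $K\le r/8$, Lemma 1 gives
$$\mathrm{Ev}_K^2\le\mathbb Ee^{2KR^2}-1\le(1-4K/r)^{-1/2}-1\le4K/r .$$
Apply this with $K+1$ in (6) of Lemma 1. If $K+1>r/8$, the claimed bound exceeds one and is trivial.

For the last assertion, put $x=\{(\mathrm{KL}(\Pi\|\gamma)+1)/r\}^{1/3}$ and $K=rx^2\ge1$. Since $\int(\log h)_+d\Pi\le\mathrm{KL}(\Pi\|\gamma)+1$, Markov's inequality gives $\Pi(h>e^K)\le x$. The total is at most $(4\sqrt2+4)x\le10x$.

*Part 2.* Given the $b_j$, the coordinates of $G$ are independent Gaussian fields. Their correlation at $\theta_1,\theta_2$ is $k=S_{12}/\sqrt{S_{11}S_{22}}$, where
$$S_{ab}=\frac{1}{H(1-2/\pi)}\sum_j\phi_j(\theta_a)\phi_j(\theta_b).$$
The activation is even and centered, so its Hermite expansion gives $0\le\mathbb ES_{12}\le R^2$. Also $\mathbb ES_{aa}=1$.

If each $S_{ab}$ is within $t\le1$ of its mean, then $|k-\mathbb ES_{12}|\le2t$. This difference never exceeds $2$, so Bernstein's inequality gives
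$$\mathbb P(|k-\mathbb ES_{12}|>2t)\le6e^{-cHt^2}\qquad\text{for all }t>0 .$$
For $K\le\min(r/8,\sqrt H)$, Lemma 1 now yields
$$\mathrm{Ev}_K^2\le\mathbb Ee^{2K|k|}-1\le(1+4K/r)(1+CK/\sqrt H)-1 .$$
Conclude as in part 1. ∎

### B.2 Proof of Theorem 4.2, part 1

The hypothesis is unchanged when $K$ is replaced by $K+1$. By (6), it suffices to prove $\mathrm{Ev}_K\to0$. All estimates below are uniform in $h$ and $D$.

Replacing $h$ by $(1-e^{-K})h+e^{-K}$ changes $Z_h$ by at most $2e^{-K}$ in $L^1$. We may then smooth $h$ with the Ornstein–Uhlenbeck semigroup for an arbitrarily short time. So assume that $e^{-K}\le h\le e^K$ and that $h$ has bounded derivatives of every order.

**Step 1: the overlap vanishes.** Choose constants $a<\beta^2<2/c_\kappa$ such that eventually $2K\le ar$. Put $\varepsilon=(1-\beta^2c_\kappa/2)/2>0$. Since $q^2\le2\psi(q)$,
$$\beta^2\xi_\kappa(q)+\varepsilon q^2\le\psi(q),\qquad0\le q<1 .$$
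Let $M$ be the field of Proposition 1. That proposition and Lemma 4 give $\mathrm{Ent}(M\Gamma[\varepsilon rR^2])=o(r)$. By the convexity in Lemma 2,
$$\tfrac12\varepsilon r\,[\![R^2]\!]_M\le\mathrm{Ent}(M\Gamma[\varepsilon rR^2])-\mathrm{Ent}(M)\le o(r).$$

The derivative of $Z\langle R^2\rangle$ with respect to the field value at $\theta$ is twice the average of $R^2$ over $\theta'$, minus $\langle R^2\rangle$. This functional is therefore $3$-Lipschitz in $L^1(\sigma)$. Since $\mathbb E|M(\theta)-h(G(\theta))|\le2e^{-cr}$, there is a sequence $\eta\to0$ with
$$[\![R^2]\!]_{h(G)}\le\eta^4 .$$

**Step 2: the evidence concentrates.** Let $Q$ be the law of $(G,\theta)$ with density $h(G(\theta))$ relative to $\mathbb P\otimes\sigma$. Put
$$Z_\eta=\int h(G(\theta'))1\{|R|\le\eta\}\,d\sigma(\theta')\le Z_h .$$
By Step 1,
$$\mathbb E_Q(Z_\eta/Z_h)=[\![1\{|R|\le\eta\}]\!]_{h(G)}\ge1-\eta^2 .$$
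The covariance of $G_\kappa^*$ is at most $|R|^3$ in absolute value. Lemma 1 therefore gives
$$\mathbb E_QZ_\eta\le\mathbb Ee^{2K\eta R^2}\le(1-2a\eta)^{-1/2}.$$
By Hölder's inequality,
$$1-\eta^2\le\mathbb E_Q(Z_\eta/Z_h)^{1/3}\le(\mathbb E_QZ_\eta)^{1/3}(\mathbb E_QZ_h^{-1/2})^{2/3}.$$
Since $\mathbb E_QZ_h^{-1/2}=\mathbb E\sqrt{Z_h}\le1$, we obtain $\mathbb E\sqrt{Z_h}\to1$. Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E|Z_h-1|\le2\big(2-2\mathbb E\sqrt{Z_h}\big)^{1/2}\to0 .\qquad∎$$

### B.3 Proof of Theorem 4.2, part 2

Suppose the sequence is $\kappa$-feasible. Pass to a subsequence and add unused latent coordinates so that $r=\lceil cK\rceil$, with $0<c<c_\kappa$. Choose $v<2$ such that
$$\beta^2:=v/c>2/c_\kappa .$$
Take $F,\lambda,Y,Q,\mu_1$ from Proposition 2, so that $\lambda/r\to\beta^2$. Let $\mu_0=N(0,I_D)$.

**Step 1: $\mathrm{KL}(Q\|\mu_0)=o(r)$.** Since $\mathrm{TV}(Q,\mu_1)\to0$, we have $\log(dQ/d\mu_1)\to0$ in $Q$-probability. Under $\mu_1$, the variable $\log(d\mu_1/d\mu_0)$ has mean and variance $O(K^2/D)=o(r)$. Hence $\log(dQ/d\mu_0)=o(r)$ in $Q$-probability.

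Moreover,
$$\mathbb E_Q(dQ/d\mu_0)=\iint e^{\lambda F(z)\cdot F(z')}d\pi_0\,d\pi_0\le e^\lambda .$$
Thus $Q\{\log(dQ/d\mu_0)>\lambda+t\}\le e^{-t}$. The positive part of $r^{-1}\log(dQ/d\mu_0)$ is uniformly integrable, and the claim follows.

**Step 2: fixing the radius.** Write $z=\rho\theta$ and $k_\rho(\theta,\theta')=\lambda F(\rho\theta)\cdot F(\rho\theta')$. The divergence of the law of $Y$ given $\rho$ from $\mu_0$ is $\mathrm{Ent}(\Gamma[k_\rho])$. With $I$ denoting mutual information,
$$\mathbb E_\rho\,\mathrm{Ent}(\Gamma[k_\rho])=\mathrm{KL}(Q\|\mu_0)+I(\rho;Y).$$

Let $U=\lfloor\sqrt\lambda\rho\rfloor$. It has mean $O(r)$ and hence entropy $O(\log r)$. Given $(\theta,U)$, the radius has a log-concave density on an interval of length $\lambda^{-1/2}$. Its Poincaré constant is therefore at most $1/(\pi^2\lambda)$ (Payne and Weinberger, 1960). By independence of $\rho$ and $\theta$,
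$$I(\rho;Y)\le I(\rho;Y\mid\theta)\le O(\log r)+\frac\lambda2\,\mathbb E|F-\mathbb E(F\mid\theta,U)|^2=O(\log r).$$

It follows that the nonnegative variable
$$r^{-1}\mathrm{Ent}(\Gamma[k_\rho])+\Big(1-\int|F(\rho\theta)|^2d\sigma\Big)+1\{\rho^2>r+r^{3/4}\}$$
has mean tending to zero. Apply Lemma 5 to this variable and to $\int\|\partial F/\partial z\,(\rho\theta)\|_F^2\,d\sigma$. We obtain a radius for which $f(\theta)=F(\rho\theta)$ satisfies
$$\int|f|^2d\sigma\to1,\qquad\int\|\nabla_Sf\|_F^2\,d\sigma\le(\kappa+o(1))r,\qquad\mathrm{Ent}(\Gamma[k_\rho])=o(r),\tag{2}$$
where $\nabla_S$ is the spherical gradient.

**Step 3: averaging over rotations.** Let $\bar k$ be the average of $k_\rho(O\theta,O\theta')$ over orthogonal matrices $O$. The map $k\mapsto\mathrm{Ent}(\Gamma[k])$ is rotation invariant, and it is convex and continuous by Lemma 2. So $\mathrm{Ent}(\Gamma[\bar k])=o(r)$.

Let $a_\ell$ be the squared $L^2$ norm of the degree-$\ell$ spherical harmonic component of $f$. The addition formula gives
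$$\bar k=\lambda\sum_\ell a_\ell P_\ell(R),$$
where $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. These polynomials satisfy $|P_\ell|\le1$, and $P_\ell(q)\to q^\ell$ uniformly on $[-1,1]$ for fixed $\ell$ as $r\to\infty$.

The Laplacian eigenvalue in degree $\ell$ is $\ell(\ell+r-2)$. Hence (2) implies $\sum a_\ell\to1$ and $\sum\ell a_\ell\le\kappa+o(1)$. Along a further subsequence, $(a_\ell)$ converges in $\ell^1$ to a probability vector $(\alpha_\ell)$ with mean at most $\kappa$. Thus $\bar k/r$ converges uniformly to $\beta^2\sum\alpha_\ell R^\ell$.

By the Lipschitz and monotonicity statements of Lemma 2, for each fixed $m$,
$$\mathrm{Ent}\Big(\Gamma\Big[r\beta^2\sum_{\ell\le m}\alpha_\ell R^\ell\Big]\Big)=o(r).$$
Applying Lemma 4 and letting $m\to\infty$ gives
$$\beta^2\sum_\ell\alpha_\ell q^\ell\le\psi(q),\qquad0\le q<1 .\tag{3}$$

For fixed $q\in(0,1)$, the function $x\mapsto\xi_x(q)$ is the piecewise linear interpolation of $\ell\mapsto q^\ell$. It is convex and decreasing, so Jensen's inequality gives $\sum\alpha_\ell q^\ell\ge\xi_\kappa(q)$. Then (3) implies $\beta^2\le2/c_\kappa$, a contradiction. ∎

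### B.4 Proof of Theorem 4.3

*Sufficiency.* Part 3 follows from Theorem 4.1 and (1). For part 2, use $G_\xi$ with $\xi(q)=q$, whose cost tends to one. With $x=K/\sqrt r\to0$, we have $2K|R|\le x+xrR^2$. Lemma 1 gives
$$\mathrm{Ev}_K^2\le e^x(1-2x)^{-1/2}-1\to0 .$$
The same holds for $K+1$, so (6) applies.

*Necessity.* Apply Proposition 2 with $v=1$. Since $D/K^2\to\infty$, we have $\mathrm{KL}(\mu_1\|\mu_0)\to0$ for $\mu_0=N(0,I_D)$. Hence $\mathrm{TV}(Q,\mu_0)\to0$.

We first prove a claim. Suppose an orthogonal projection $\mathsf P$ of rank $d$ satisfies $\int|\mathsf PF|^2d\pi_0\ge2a$ for a constant $a>0$. Then $d/K^2\to\infty$.

Indeed, $|F|\le1$ gives $\pi_0(|\mathsf PF|^2\ge a)\ge a$. The noncentral chi-squared law increases stochastically with its noncentrality. With $x=d+a\lambda/2$, it follows that
$$Q(|\mathsf PY|^2>x)-\mu_0(|\mathsf PY|^2>x)\ge a\big\{\mathbb P(\chi_d^2(a\lambda)>x)-\mathbb P(\chi_d^2>x)\big\}.$$
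Suppose $d/\lambda^2$ has a finite limit along a subsequence. Then the term in braces has a positive limit, by Chebyshev's inequality if $d/\lambda^2\to0$ and by the central limit theorem otherwise. This contradicts $\mathrm{TV}(Q,\mu_0)\to0$ and proves the claim.

For part 4, project onto the span of the range of $F$, which has dimension at most $H+1$.

For parts 1–3, let $j=\lfloor\kappa\rfloor$ and expand $F=\sum_\ell F_\ell$ by Hermite degree. Then
$$\sum\|F_\ell\|^2\to1,\qquad\sum\ell\|F_\ell\|^2\le\kappa+o(1).$$
The part of degree at most $j$ thus has squared norm at least $1-\kappa/(j+1)-o(1)$, which stays positive. It takes values in a subspace of dimension at most $\binom{r+j}{j}$. Projecting $F$ onto that subspace leaves this part unchanged, so the claim gives
$$\binom{r+j}{j}\Big/K^2\to\infty .$$
This is impossible for $j=0$. It means $r/K^2\to\infty$ for $j=1$, and $r/K\to\infty$ for $j=2$. ∎

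### B.5 Proof of Corollary 4.1

Choose $K$ with $n\epsilon_n^2\ll K\ll r$. By Theorem 4.1, applied conditionally on the data, it suffices to show that $\Pi(h>e^K)\to0$ in probability.

Let $L_0$ be the true likelihood, and let $\bar\gamma$ be $\gamma$ conditioned on the Kullback–Leibler ball. Jensen's inequality gives
$$-\log\int(L/L_0)\,d\gamma\le n\epsilon_n^2+\int(\log(L_0/L))_+\,d\bar\gamma .$$
The last integral has mean at most $n\epsilon_n^2+1$. Hence $\int(L/L_0)d\gamma\ge e^{-K/4}$ with probability tending to one.

Let $\mathcal U=\{d_{\mathrm H}\le M\epsilon_n\}$. On that event,
$$\Pi(\{h>e^K\}\cap\mathcal U)\le e^{-K}\int_{\mathcal U}h^2d\gamma\le e^{-K/2}\int_{\mathcal U}(L/L_0)^2d\gamma .$$
Since $\ell_0$ is bounded below and $\ell_w\le1$, we have $\chi^2(\ell_w\|\ell_0)\le Cd_{\mathrm H}^2$. The last integral therefore has mean at most $\exp(CM^2n\epsilon_n^2)=e^{o(K)}$. Markov's inequality and $\Pi(\mathcal U^c)\to0$ complete the proof. ∎

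## C Lemmas

**Lemma 1.** *For independent uniform $\theta,\theta'$ and $0\le s<r/2$,*
$$\mathbb Ee^{sR^2}\le(1-2s/r)^{-1/2}.\tag{4}$$
*If $W,W'$ are jointly Gaussian standard vectors with cross-covariance $tI_D$, and $h\in\mathcal H_K$, then*
$$\mathbb E\,h(W)h(W')\le e^{2K|t|}.\tag{5}$$
*If $G(z)\sim\gamma$ for each $z\ne0$, then for every likelihood and $K\ge0$,*
$$\mathbb E|\Pi_G(B)-\Pi(B)|\le2\,\mathrm{Ev}_{K+1}(G)+4\,\Pi(h>e^K).\tag{6}$$

*Proof.* Inequality (4) follows from $\mathbb ER^{2m}\le(2m-1)!!/r^m$.

Gaussian hypercontractivity (Nelson, 1973) bounds the left side of (5) by $\|h\|_{1+|t|}^2$. Moreover $\int h^{1+|t|}d\gamma\le e^{K|t|}$.

For (6), let $f=h1_B1\{h\le e^K\}$. Then $f+1-\int f\,d\gamma\in\mathcal H_{K+1}$. Bounding the discarded part by its mean gives
$$\mathbb E|Z_{h1_B}-\Pi(B)|\le\mathrm{Ev}_{K+1}+2\,\Pi(h>e^K).$$
Use this for $B$ and for $\mathbb R^D$, together with $|\Pi_G(B)-Z_{h1_B}|\le|1-Z_h|$. ∎

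The next lemma is a kernel form of the Hessian formula for Gaussian channels (Payaró and Palomar, 2009).

**Lemma 2.** *Let $k_s=k_0+s\Delta$ be a segment of bounded covariance kernels, and put $e(s)=\mathrm{Ent}(\Lambda\Gamma[k_s])$. The kernels may be random, with the Gaussian field drawn conditionally on them and on $\Lambda$. Then*
$$e'(s)=\tfrac12[\![\Delta]\!],\qquad e''(s)=\tfrac12[\![\bar\Delta^2]\!],$$
*where the brackets refer to $\Lambda\Gamma[k_s]$ and*
$$\bar\Delta(\theta,\theta')=\Delta(\theta,\theta')-\langle\Delta(\theta,\cdot)\rangle-\langle\Delta(\cdot,\theta')\rangle+\langle\Delta\rangle .$$
*Consequently $k\mapsto\mathrm{Ent}(\Lambda\Gamma[k])$ is convex and $\frac12$-Lipschitz in the supremum norm. It does not decrease when a covariance kernel is added to $k$.*

*Proof.* Write $\Lambda_s=\Lambda\Gamma[k_s]$. For a smooth functional $\Phi$ with second derivative $\Phi''(\theta,\theta')$, Gaussian integration by parts gives
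$$\frac d{ds}\mathbb E\Phi(\Lambda_s)=\frac12\,\mathbb E\iint\Delta\,\Phi''\,\Lambda_s(\theta)\Lambda_s(\theta')\,d\sigma\,d\sigma .$$
The terms involving $\Phi'$ cancel against the normalization in $\Gamma$.

For $\Phi=Z\log Z$ we have $\Phi''=1/Z$, which gives $e'$. For $\Phi=Z\langle\Delta\rangle$ we have $\Phi''=2\bar\Delta/Z$. Since $\langle\Delta\bar\Delta\rangle=\langle\bar\Delta^2\rangle$, this gives $e''$. Monotonicity holds because $\langle\Delta\rangle\ge0$ when $\Delta$ is a covariance kernel. ∎

The following perturbation argument is familiar from stochastic localization (see El Alaoui and Montanari, 2022).

**Lemma 3.** *For every field $\Lambda$ as in Appendix A,*
$$\frac1{\sqrt r}\int_0^{\sqrt r}[\![R_-]\!]_{\Lambda\Gamma[sR]}\,ds\le\sqrt3\,r^{-1/8}.$$

*Proof.* Let $m$ and $\Sigma$ be the mean and covariance of $\theta$ under $\langle\cdot\rangle$. Apply Lemma 2 with $\Delta=R$, for which $\bar\Delta=(\theta-m)\cdot(\theta'-m)$. Then
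$$2e'=\mathbb E[Z|m|^2]\in[0,1],\qquad2e''=\mathbb E[Z\|\Sigma\|_F^2].$$
The average of $\mathbb E[Z\|\Sigma\|_F^2]$ over $s$ is thus at most $r^{-1/2}$.

Since $|m|\le1$ and $\|\Sigma\|_F\le1$,
$$\langle R_-\rangle^2\le\langle(R-|m|^2)^2\rangle=\|\Sigma\|_F^2+2m^{\mathsf T}\Sigma m\le3\|\Sigma\|_F .$$
Square this inequality, average, and apply Jensen's inequality. ∎

We use one theorem on spherical spin glasses. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=\zeta'(0)=0$, and let $Z=\int\Gamma[r\zeta(R)]\,d\sigma$. Then $r^{-1}\mathbb E\log Z$ converges to a nonpositive limit, and
$$\lim r^{-1}\mathbb E\log Z=0\quad\Longleftrightarrow\quad\zeta\le\psi\ \text{ on }[0,1).\tag{7}$$
This is the replica symmetry criterion of Talagrand (2006, Section 2). Chen (2013, Theorem 1) extends the underlying free energy formula to odd degrees. We need the following entropy version, which is known for spiked tensors (see Lesieur et al., 2017).

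**Lemma 4.** *Let $\zeta$ be a polynomial with nonnegative coefficients. If $\zeta\le\psi$ on $[0,1)$, then $\mathrm{Ent}(\Gamma[r\zeta(R)])=o(r)$. Otherwise $\liminf r^{-1}\mathrm{Ent}(\Gamma[r\zeta(R)])>0$.*

*Proof.* If $\zeta$ has a constant or linear term with coefficient $a>0$, then $\zeta\le\psi$ fails near zero. We have $\mathrm{Ent}(\Gamma[ra])=ra/2$. The Gaussian channel capacity bound gives
$$\mathrm{Ent}(\Gamma[raR])\ge\tfrac r2\{a-\log(1+a)\}.$$
Monotonicity settles these cases.

Otherwise, $\log Z$ is a $\sqrt{r\zeta(1)}$-Lipschitz function of finitely many standard Gaussian coefficients. Under $Q=Z\cdot\mathbb P$, these coefficients are shifted by a vector determined by a uniform point $\theta^*$. By rotation invariance, the law of $\log Z$ given $\theta^*$ does not depend on $\theta^*$. Thus deviations of $\log Z$ from its mean by a fixed multiple of $r$ have exponentially small probability, under both $\mathbb P$ and $Q$. The two means are $\mathbb E\log Z\le0$ and $\mathrm{Ent}\ge0$.

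Suppose $\mathrm{Ent}\ge\varepsilon r$ along a subsequence. For sufficiently small $c>0$, the event $A=\{|\log Z|\le cr\}$ has $Q(A)\le e^{-2cr}$. Then $\mathbb P(A)\le e^{-cr}$, so $r^{-1}\mathbb E\log Z$ cannot tend to zero.

Exchanging $\mathbb P$ and $Q$ shows that a negative limit of $r^{-1}\mathbb E\log Z$ forces $\liminf\mathrm{Ent}/r>0$. Now apply (7). ∎

**Lemma 5.** *If $V,V'\ge0$ satisfy $\mathbb EV\le\kappa+o(1)$ and $\mathbb EV'\to0$, there are outcomes at which $V\le\kappa+o(1)$ and $V'\to0$.*

*Proof.* Take positive $t\to0$ with $\mathbb EV'/t\to0$. Choose an outcome at which $V+V'/t$ is at most its mean. ∎

## D Propositions

The first proposition combines the Föllmer process (see Lehec, 2013) with an interpolation in the style of Kahane (1985). That one-dimensional functions should be extremal is suggested by the noise stability theorems of Borell (1985) and Neeman (2014).

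**Proposition 1.** *Fix $\kappa\ge3$ and $0<a<\beta^2$, and let $G=G_\kappa^*$. Suppose that $h$ has bounded derivatives of every order, $\int h\,d\gamma=1$, and $e^{-K}\le h\le e^K$ with $2K\le ar$. Then there is a field $M$, with values in $[e^{-K},e^K]$ and $\mathbb EM(\theta)=1$, such that*
$$\mathbb E|M(\theta)-h(G(\theta))|\le2e^{-cr}$$
*and, for every continuous deterministic covariance kernel $k$,*
$$\mathrm{Ent}(M\Gamma[k])\le\mathrm{Ent}(\Gamma[r\beta^2\xi_\kappa(R)+k])+Cr^{15/16}.$$
*The constants $c,C>0$ depend only on $a,\beta,\kappa$.*

*Proof.* Put $T=\beta^2r$ and $T_0=(a+\beta^2)r/2$.

**Step 1: revealing the generator gradually.** Replace the Gaussian coefficients of $G$ by Brownian motions. Run those of the $\xi_\kappa$ component during $[0,1-\delta]$, and those of the $q^{\bar p}$ component during $[1-\delta,1]$. This gives standard $\mathbb R^D$-valued Brownian motions $W_t(\theta)$ with $W_1=G$. Their cross-variation at $\theta,\theta'$ is $\chi_t(R)I_D\,dt$, where $\chi_t=\xi_\kappa$ on the first interval and $\chi_t(R)=R^{\bar p}$ on the second.

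Let $h_t(w)=\int h(w+\sqrt{1-t}\,x)\,d\gamma(x)$. For each $\theta$, stop the martingale $h_t(W_t(\theta))$ when
$$\int_0^t|\nabla\log h_s(W_s(\theta))|^2ds$$
reaches $T_0$. Call the stopped martingale $M_t(\theta)$, and set $M=M_1$. Then
$$M_0=1,\qquad dM_t=M_t\,u_t\cdot dW_t,\qquad\tau_t:=\int_0^t|u_s|^2ds\le T_0 ,$$
where $u_t=\nabla\log h_t(W_t)$ before stopping and $u_t=0$ afterwards.

The vector $\sqrt{1-t}\,\nabla\log h_t(w)$ is the mean of a measure whose density relative to $\gamma$ is at most $e^{2K}$. The squared norm of such a mean is at most twice the relative entropy. Hence
$$|u_t|^2\le4K/\delta\qquad\text{for }t\le1-\delta .\tag{8}$$

**Step 2: stopping is rare.** Fix $\theta$. Under the measure $M(\theta)\cdot\mathbb P$, Girsanov's theorem gives $\log M=N_1+\tau_1/2$, where $N$ is a continuous martingale with quadratic variation $\tau$. On $A=\{\tau_1=T_0\}$, the bound $M\le e^K$ forces $N_1\le K-T_0/2$. Thus
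$$\mathbb E[M1_A]\le\exp\{-(T_0/2-K)^2/(2T_0)\}\le e^{-cr}.$$
The variables $M$ and $h(G)$ agree off $A$ and have the same mean. This proves the first assertion.

**Step 3: interpolation.** We give each $\theta$ a Gaussian factor that carries its unspent variance. Let $b_t(\theta)=\sqrt{T-\tau_t(\theta)}$. For $s\in[0,\sqrt r]$, define
$$\Lambda_t=M_t\,\exp(b_tg-b_t^2/2)\ \Gamma[k+sR].$$
On each of the two time intervals, $g$ is a fixed independent Gaussian field with covariance $\chi_t(R)$. Primes denote evaluation at $\theta'$.

Apply Itô's formula to $Z_t\log Z_t$ within either interval. The martingale part of $Z_t$ contributes $\frac12[\![\chi_t\,u\cdot u']\!]$ to the derivative of $\mathrm{Ent}(\Lambda_t)$. The finite variation part contributes
$$\mathbb E\Big[(1+\log Z_t)\int\Lambda_t\,(g-b)\,\dot b\,d\sigma\Big]=[\![\chi_t\,\dot b\,b']\!],$$
by integration by parts in $g$. Substitute $\dot b=-|u|^2/(2b)$ and symmetrize in $\theta,\theta'$. For almost every $t$, the sum is
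$$\frac d{dt}\mathrm{Ent}(\Lambda_t)=-\Big[\!\!\Big[\chi_t(R)\,\frac{|b'u-bu'|^2}{4bb'}\Big]\!\!\Big].\tag{9}$$

We bound the increase of $\mathrm{Ent}(\Lambda_t)$ in three stages.

- *First interval.* Here $-\xi_\kappa(R)\le R_-$. By (8) and $T-T_0\le b^2\le T$, the right side of (9) is at most $(Cr/\delta)[\![R_-]\!]$.
- *Time $1-\delta$.* Interpolate the covariance of $g$ linearly from $\xi_\kappa(R)$ to $R^{\bar p}$, and use Lemma 2 with $\Delta=bb'\{R^{\bar p}-\xi_\kappa(R)\}$. Since $R^{\bar p}\le\xi_\kappa(R)$ for $R\ge0$, we have $\Delta\le2TR_-$. The derivative along this interpolation is at most $T[\![R_-]\!]$.
- *Second interval.* Here $\chi_t\ge0$ because $\bar p$ is even. So (9) is nonpositive, and no bound such as (8) is needed.

Now average over $s$ and apply Lemma 3 at each point of the interpolation. The total increase is at most $C(r/\delta)r^{-1/8}=Cr^{15/16}$.

At the two ends, Lemma 2 gives
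$$\mathrm{Ent}(\Lambda_0)\le\mathrm{Ent}(\Gamma[T\xi_\kappa(R)+k])+\sqrt r/2,\qquad\mathrm{Ent}(\Lambda_1)\ge\mathrm{Ent}(M\Gamma[k]).$$
This proves the second assertion. ∎

**Proposition 2.** *Suppose $K\to\infty$, $D\to\infty$ and $\mathrm{Err}_K(G)\to0$. Fix $0<v<2$ and let $\mu_1=N(0,(1+vK/D)I_D)$. There are numbers $\lambda=(v+o(1))K$ and deterministic smooth maps $F:\mathbb R^r\to\mathbb R^D$ with the following properties.*

1. *$|F|\le1$ and $\int|F|^2d\pi_0\to1$.*
2. *For independent $z\sim\pi_0$ and $X\sim N(0,I_D)$, the law $Q$ of $Y=\sqrt\lambda F(z)+X$ satisfies $\mathrm{TV}(Q,\mu_1)\to0$.*
3. *If $\limsup J(G)\le\kappa$, then $\int\|\partial F/\partial z\|_F^2\,d\pi_0\le\kappa+o(1)$.*
4. *If the range of $G$ lies in an affine subspace of dimension $H$, then the range of $F$ spans a space of dimension at most $H+1$.*

*Proof.*

**Step 1: posterior accuracy controls the evidence.** Let $0\le f\le e^K-1$ and $m=\int f\,d\gamma\le1$. The likelihood $1+f$ has its normalized density in $\mathcal H_K$. Under this likelihood, the two posterior means of $1/(1+f)$ are $1/(1+m)$ and $1/(1+Z_f)$. Therefore
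$$\mathbb E(m-Z_f)_+\le4\,\mathbb E\left|\frac1{1+Z_f}-\frac1{1+m}\right|\le4\,\mathrm{Err}_K .\tag{10}$$

**Step 2: a Gaussian experiment.** Observe $y=\sqrt{vK/D}\,w+X$. Its marginal law is $\mu_1$ when $w\sim\gamma$. Call its marginal law $Q_G$ when $w\sim G\#\pi_0$. If $h_y$ is the posterior density relative to $\gamma$, then
$$Z_{h_y}=\frac{dQ_G}{d\mu_1}(y).$$

Under the Gaussian joint law, $\log h_y(w)$ has mean $\frac D2\log(1+vK/D)\le vK/2$ and variance at most $vK$. Let $m_y$ be the $\gamma$-integral of $h_y1\{h_y\le e^K-1\}$. Since $v<2$, Chebyshev's inequality gives $\int m_y\,d\mu_1\to1$. By (10),
$$\mathbb E\,\mathrm{TV}(Q_G,\mu_1)=\mathbb E\int(1-Z_{h_y})_+\,d\mu_1\le\int(1-m_y)\,d\mu_1+4\,\mathrm{Err}_K\to0 .$$

**Step 3: choosing a realization.** Let
$$B=\big\{w:\big||w|^2/D-1\big|>D^{-1/4}\big\}.$$
The constant likelihood gives $\mathbb E\,\pi_0(G\in B)\le\gamma(B)+\mathrm{Err}_K\to0$. Choose a realization of $G$ for which
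$$\mathrm{TV}(Q_G,\mu_1)+\pi_0(G\in B)\to0 .$$
If the cost is bounded as in property 3, Lemma 5 lets us preserve that bound as well.

Let $F$ be the projection of $G/\sqrt{D(1+D^{-1/4})}$ onto the unit ball, and put $\lambda=vK(1+D^{-1/4})$. Whenever $G\notin B$, we have $\sqrt\lambda F=\sqrt{vK/D}\,G$ and $|F|=1-o(1)$. The projection is $1$-Lipschitz and preserves linear subspaces, so properties 1–4 hold.

Finally, apply the Ornstein–Uhlenbeck semigroup to $F$ for a sufficiently short time. This makes $F$ smooth and preserves all four properties. ∎
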